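\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hth}{\hat\theta}

\begin{document}

\begin{center}
{\Large Hessian-Based Sampling with a Pilot: Sharp Thresholds,\\ Worst-Case Mean Squared Error, and the Optimal Floor}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\small SUMMARY}
Hessian-based sampling draws $n$ data points with probabilities proportional to the norms of their Newton directions, evaluated at a pilot solution from $m$ uniform draws. These probabilities can be arbitrarily small, so the guarantees from which the method was derived need not apply to it. We determine when they do, uniformly over a class of fixed datasets with smooth convex losses. The confidence region keeps its level if and only if $m\gg n^{1/2}$. The optimal normal limit holds if and only if $n^{1/2}\ll m\ll n^2$. The optimal \emph{mean squared error (MSE)} is attained if and only if $n^{2/3}\ll m\ll n^2$. In particular, a pilot can be too accurate. More generally, we find the worst-case error of the MSE approximation, up to constant factors, as a function of $n$, $m$ and a floor added to the sampling weights. The floor $(1/n+1/m)^{1/2}$ removes these thresholds. It is minimax rate optimal among all rules that compute sampling weights from the pilot, while the method without a floor loses at least a factor of order $\log n$ at every pilot size.

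\section{Introduction}

When an empirical risk is an average over a very large number $N$ of data points, its minimizer can be approximated by minimizing an inverse probability weighted average over $n$ random draws. \citet{ZJ} study this \emph{subsampled optimization} with the data held fixed and no model assumed. They obtain a normal limit, an MSE approximation with remainder $O(n^{-3/2})$, and a confidence region for the exact solution. Minimizing the leading term of the MSE leads them to Hessian-based sampling, which they implement with a uniform pilot.

Their guarantees do not cover their algorithm. The guarantees require $N^{-2}\sum_i\|H_i\|^2/\pi_i$ to be bounded, where $H_i$ is the Hessian of the $i$th loss and $\pi_i$ is its sampling probability. The algorithm makes $\pi_i$ small whenever the $i$th \emph{gradient} is small, however large $H_i$ is. To see the effect, compute the mean of the data $-1,0,0,1$ by least squares. Uniform sampling has MSE $1/(2n)$, and the approximation promises $1/(4n)$ for the optimal probabilities. With a perfect pilot, however, the zeros are never drawn and the MSE is exactly $1/n$. The method relies on the error of the pilot to find the curvature of well-fitted points.

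In this paper we ask which pilot sizes $m$ give the algorithm its intended properties on every dataset of a natural class. The three guarantees have three different answers.
\begin{center}
\begin{tabular}{l|c}
\hline
Guarantee & holds uniformly if and only if\\
\hline
Coverage of the confidence region & $n^{1/2}\ll m$\\
Normal limit with the optimal covariance & $n^{1/2}\ll m\ll n^2$\\
MSE equivalent to the optimal value & $n^{2/3}\ll m\ll n^2$\\
\hline
\end{tabular}
\end{center}
The last line follows from matching finite-sample bounds on the error of the MSE approximation. They allow an arbitrary floor $\tau$ to be added to the sampling weights. With $\tau=(1/n+1/m)^{1/2}$ and $m\ge n$, the remainder $O(n^{-3/2})$ is recovered, and we show that no sampling rule computed from the pilot has a worst-case excess MSE of smaller order.

{\bf Related work.} Probabilities proportional to gradient or influence norms were also proposed by \citet{Zhu}, \citet{WZM} and \citet{TB}. The danger of small probabilities is well known, and the use of a floor is not new. \citet{Hes} and \citet{MMY} mix with the uniform or target distribution, \citet{Ai} truncate residuals at a fixed level such as $10^{-6}$, and \citet{DP} let a defensive weight vanish in adaptive importance sampling. The general limit theorems of \citet{WZW} assume that $N\pi_i$ stays away from zero.

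The closest work is the second-order analysis of \citet{WX}. For Poisson sampling with smooth weights \emph{bounded away from zero}, they show that learning the weights has a relative cost of order $1/m$. Their condition excludes Hessian-based sampling for least squares with small residuals. We find the sharp order without such a condition, and the unavoidable cost becomes $m^{-1/2}+n^{-1/2}$. Pilots of size $n^{2/3}$ appear in \citet{WX} and, for two-wave experiments, in \citet{Yam}, as the best division of a budget. Our threshold has a different origin, since here the pilot is free. We start from a Taylor expansion of the kind used by \citet{ZDW} and \citet{ZJ}. The additional work is to control it when the subsampled Hessian has no useful second moment, which we do through the anti-concentration of the pilot.

{\bf Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and inequalities between matrices are in the semidefinite order. We write $P_N\varphi=N^{-1}\sum_i\varphi_i$ and set $0/0=0$. The relation $a\ll b$ means $a/b\to0$, and $a\asymp b$ means $cb\le a\le Cb$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the numbers $d$ and $K$ below. Expectations are over the pilot and the subsample. Proofs are in the appendices.

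\section{Problem set-up and assumptions}

\subsection{Background}
A dataset $U$ consists of points $x_1,\dots,x_N$ with losses $f_i=f(\cdot;x_i)$ on $\Theta\subset\mathbb R^d$. Let $\hth_N$ minimize $P_Nf$, and put
\[
g_i=\nabla f_i(\hth_N),\qquad H_i=\nabla^2f_i(\hth_N),\qquad \Sigma=P_NH,\qquad a_i=\|\Sigma^{-1}g_i\|.
\]
Fix $d$ and a constant $K\ge10$.

\noindent\textbf{Assumption A (Parameters):} $\Theta$ is compact and convex, has diameter at most $K$, and contains the ball of radius $1/K$ about $\hth_N$.

\noindent\textbf{Assumption B (Convexity and smoothness):} Each $f_i$ is convex and twice differentiable on $\Theta$, with $\|\nabla f_i\|\le K$, $\|\nabla^2f_i\|\le K$ and a $K$-Lipschitz Hessian.

\noindent\textbf{Assumption C (Nondegeneracy):} $\Sigma\ge I/K$ and $P_N(gg^\top)\ge I/K$.

\noindent\textbf{Assumption D (Visible curvature):} $P_N(\|g\|H)\ge I/K$.

Let $\mathcal U$ be the class of all such datasets, of any size $N$. Nothing is assumed about the sampling probabilities. Assumption D asks that points with a nonnegligible gradient carry some curvature in every direction. For least squares with bounded covariates and bounded residuals $e_i$, it follows from Assumption C with a larger $K$, because $|v^\top g_i|^3\le e_i^2\|g_i\|\,v^\top H_iv$ for unit vectors $v$. Proposition~\ref{prop} shows what happens without it.

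Our upper bounds hold for every $d$, and our lower bounds are proved for $d=1$. Most of the lower bounds use the following datasets. For rational $t\in[0,1/10]$, let $U_t\in\mathcal U$ have $\Theta=[-1,1]$, loss $(\theta-x)^2/2$, and values $x=-1,0,1$ in the proportions
\[
p_-=(1-t)^2/4,\qquad p_0=(1-t^2)/2,\qquad p_+=(1+t)^2/4 .
\]
Then $\hth_N=t$. Replicating a dataset changes nothing below, so $N$ may be taken much larger than $m$ and $n$ in every example.

\subsection{Hessian-based sampling with a floor}
Let $\tau\in[0,1]$. All draws are made with replacement.
\begin{enumerate}
\item Draw $m$ points uniformly. Let $\hth_0$ minimize their average loss over $\Theta$, and let $\hat\Sigma_0$ be the Hessian of that average at $\hth_0$.
\item Set $w_i=\|\hat\Sigma_0^{-1}\nabla f_i(\hth_0)\|+\tau$, $q_i=w_i/P_Nw$ and $\pi_i=q_i/N$. If $\hat\Sigma_0$ is singular or $P_Nw=0$, set $q_i=1$.
\item Draw $I_1,\dots,I_n$ from $\pi$, and write $P_S\varphi=n^{-1}\sum_j\varphi_{I_j}/q_{I_j}$. Let $\hth_n$ minimize $F_S=P_Sf$ over $\Theta$.
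\end{enumerate}
The case $\tau=0$ is Algorithm 1 of \citet{ZJ}. Their approximation to $\MSE=\E(\hth_n-\hth_N)(\hth_n-\hth_N)^\top$ has its smallest trace at $\pi_i\propto a_i$, where it equals $V/n$ with
\[
V=(P_Na)\,\Sigma^{-1}P_N(gg^\top/a)\,\Sigma^{-1}.
\]
Assumptions B and C give $cI\le V\le CI$. Their MSE estimator and confidence region of level $1-\alpha\in(0,1)$ are
\[
\mse=n^{-1}\hat\Sigma^{-1}\hat\Omega\hat\Sigma^{-1},\qquad
\Im=\{\theta:(\hth_n-\theta)^\top\mse^{-1}(\hth_n-\theta)\le\chi^2_d(1-\alpha)\},
\]
where $\hat\Sigma=\nabla^2F_S(\hth_n)$ and $\hat\Omega=P_S\{\nabla f(\hth_n)\nabla f(\hth_n)^\top/q\}$. The region may be defined arbitrarily if either matrix is singular. Throughout,
\[
\mu=1/n+1/m .
\]

\section{Our results}

\subsection{Asymptotic properties}
Given sequences $n,m\to\infty$, we say that a limit statement holds \emph{uniformly} if it holds along every sequence of datasets in $\mathcal U$.

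\begin{theorem}\label{th:dist}
Let $n,m\to\infty$.
\begin{enumerate}
\item[(a)] If $\tau=0$ and $n^{1/2}\ll m\ll n^2$, then $\sqrt n\,V^{-1/2}(\hth_n-\hth_N)\to N(0,I)$ in distribution, uniformly.
\item[(b)] If $\tau=0$ and $m\gg n^{1/2}$, then $\liminf\Pr(\hth_N\in\Im)\ge1-\alpha$, uniformly.
\item[(c)] For $d=1$, the conditions on $m$ in (a) and (b) are also necessary.
\item[(d)] If $\tau=\sqrt\mu$, both conclusions hold with no relation between $m$ and $n$, and without Assumption D.
\end{enumerate}
\end{theorem}

Thus an overly accurate pilot can destroy efficiency, but the confidence region adjusts and remains valid. A pilot that is too small can hide points whose gradients matter at $\hth_N$. The resulting bias is not detected by $\mse$.

\subsection{Mean squared error approximation}
For $\sigma>0$ define
\[
\Lambda(\sigma)=\frac1{\sigma\sqrt m}+\sqrt m\,\log\Big(1+\frac1{\sigma\sqrt m}\Big),
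\qquad \Psi(n,m,\tau)=\tau+\mu\,\Lambda(\tau+1/n).
\]
From $y/(1+y)\le\log(1+y)\le y$ we get
\begin{equation}\label{elem}
\frac1{\sigma+m^{-1/2}}\le\Lambda(\sigma)\le\frac2\sigma,\qquad
\Psi\ge\tau+\frac{\mu}{\tau+2\sqrt\mu}\ge\frac{\sqrt\mu}2,\qquad
\Psi(n,m,\sqrt\mu)\le3\sqrt\mu .
\end{equation}

\begin{theorem}\label{th:mse}
Let $\tau\in[0,1]$.
\begin{enumerate}
\item[(a)] If $n\ge C$ and $m\ge C\log n$, then every $U\in\mathcal U$ satisfies
\[
\|n\,\MSE-V\|\le C\,\Psi(n,m,\tau).
\]
Assumption D is not needed when $\tau\ge n^{-1/2}$.
\item[(b)] If $n,m\ge C$, then $n\,\MSE-V\ge c\,\Psi(n,m,\tau)$ on some dataset $U_t$.
\end{enumerate}
\end{theorem}

Each part of $\Psi$ has a meaning. The term $\tau$ accounts for draws spent on points with no gradient. The first term of $\Lambda$ comes from an event of probability of order $m^{-1/2}$, on which the pilot fits a group of points exactly although $\hth_N$ does not. The logarithmic term comes from near fits, added over all scales between $\sigma$ and $m^{-1/2}$.

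Without Assumption D, even the rate $1/n$ is lost, and no pilot size restores it.

\begin{proposition}\label{prop}
Take the four losses $\theta^2/2$, $\theta^2/2$, $\theta$ and $-\theta$ on $[-1,1]$, which satisfy Assumptions A--C. For $\tau=0$ and all $n,m\ge C$,
\[
\MSE\ge c\{m^{-1/2}+\min(1,\sqrt m/n)\}\ge c\,n^{-1/2}.
\]
\end{proposition}

\subsection{The optimal floor}
One might hope to improve on a floor by smoothing the weights, averaging them over the uncertainty of the pilot, or discarding some points. To cover all of these, call a \emph{pilot rule} any map from the observed pilot values to a function $w(x)\ge0$. The rule uses $w_i=w(x_i)$ in Step 2 and leaves Step 3 unchanged.

\begin{theorem}\label{th:minimax}
If $n,m\ge C$, then for every pilot rule there is a dataset $U_t$ on which
\[
n\,\MSE-V\ge c\sqrt{1/n+1/m}.
\]
If also $m\ge C\log n$, then Hessian-based sampling with $\tau=\sqrt{1/n+1/m}$ satisfies $\|n\,\MSE-V\|\le C\sqrt{1/n+1/m}$ on every dataset obeying Assumptions A--C.
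\end{theorem}

\section{Some consequences}

\subsection{The pilot size without a floor}
With $\gamma=n/\sqrt m$,
\[
\Psi(n,m,0)=\frac n{m^{3/2}}+\frac{1+\log(1+\gamma)}{\sqrt m}+\frac{\log(1+\gamma)}\gamma .
\]
Also $\Psi(n,m,0)\ge\sqrt\mu\,\max(1,\sqrt{m/n})\log(1+\gamma)\ge\sqrt\mu\,\log(1+\sqrt n)$, because $k\log(1+y/k)$ increases with $k$. Theorem~\ref{th:mse} therefore gives the following.

\begin{corollary}
Let $\tau=0$, $d=1$ and $n,m\to\infty$. Then $\sup_{\mathcal U}\|n\,\MSE-V\|\to0$ if and only if $n^{2/3}\ll m\ll n^2$, and the condition is sufficient for every $d$. The supremum is always at least $c\sqrt\mu\log n$. Its smallest possible order is $n^{-1/2}\log n$, which is attained at $m=n$.
\end{corollary}

So the worst-case remainder of the MSE approximation for the original algorithm is at best of order $n^{-3/2}\log n$. This does not contradict Theorem 2 of \citet{ZJ}, whose moment condition fails here.

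\subsection{Choosing the floor and dividing a budget}
A fixed floor leaves a worst-case relative excess of order $\tau$ that does not vanish. The floor $\sqrt\mu$ is rate optimal and needs no estimation. If the pilot is charged to a total budget $B=n+m$, with $m\le n$, Theorem~\ref{th:minimax} shows that for $d=1$ the minimax value of $B\,\MSE-V$ has order $m/n+m^{-1/2}$. Its smallest order is $B^{-1/3}$. For weights bounded away from zero, \citet{WX} obtain $B^{-1/2}$ for the Poisson version of the same estimator. Well-fitted points thus change the exponent.

\section{Summary and remark}
We have found the pilot sizes for which Hessian-based sampling has each of its intended guarantees, the exact order of its worst-case MSE remainder, and a floor whose rate no pilot rule improves.

These are worst-case results, and most of the hard datasets depend on $m$ or $n$. Proposition~\ref{prop} and the failure of the normal limit for $m\ge cn^2$ each use one fixed dataset. The upper bounds assume bounded derivatives and fixed dimension. Theorem~\ref{th:minimax} does not cover dependent draws or other estimators, such as the pooled estimator of \citet{WX}. Finally, our example for the threshold $n^{1/2}$ has a nonquadratic loss, and we leave the coverage threshold for least squares open.

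\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proving Theorem \ref{th:dist}}\label{appA}

\subsection{The basic expansion}\label{basic}
Except when working with $U_t$, translate so that $\hth_N=0$. Write $\hth=\hth_n$ and
\[
\delta=\hth_0,\qquad b_i=\nabla f_i(\delta),\qquad h_i=\|H_i\|+\|\delta\|,\qquad D_\sigma=P_N\frac{h^2}{\|b\|+\sigma h}.
\]
By Assumption B, $\|g_i-b_i\|\le K\|\delta\|h_i$ and $h_i\le 2K$. Let $\bar g$ and $\bar H$ be the pilot averages of $g$ and $H$. Put $\omega=\|\bar g\|+\|\bar H-\Sigma\|$ and $\mathcal E_0=\{\omega\le c_0\}$, where $c_0$ is a sufficiently small constant. Hoeffding's inequality gives
\begin{equation}\label{hoef}
\Pr(\sqrt m\,\omega\ge k)\le Ce^{-ck^2},\qquad \Pr(\mathcal E_0^c)\le Ce^{-cm}.
\end{equation}

Fix a pilot in $\mathcal E_0$, and let $\E_*$ and $\Pr_*$ be conditional on it. With $\Delta\varphi=P_S\varphi-P_N\varphi$, define
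\[
\zeta=\Delta b,\qquad z=-\Sigma^{-1}\zeta,\qquad \eta=\Delta(g-b),\qquad Q=\Delta H,\qquad W=P_S1 .
\]
Then $\nabla F_S(0)=\zeta+\eta$ and $\E_*W\le1$. By Lemma~\ref{l:pilot}, $\|b_i\|\le Cq_i$. Hence $\zeta=\sum_j\xi_j$ with independent centered terms satisfying $\|\xi_j\|\le C/n$, and
\begin{equation}\label{zeta}
\E_*(\|\zeta\|^k\mid I_j)\le Cn^{-k/2}\quad(1\le k\le4),\qquad \|n\E_*zz^\top-V\|\le C(\omega+\tau).
\end{equation}
The second bound uses Lemma~\ref{l:pilot} and $\|P_Nb\|\le K\|\delta\|$. The point of this decomposition is that $z$ has bounded summands, however small the probabilities are.

Let $\mathcal E_S$ be the event of Lemma~\ref{l:curv}. On $\mathcal E_S$, apply Lemma~\ref{l:loc} to $F_S$ at the point $0$, and at the point $\delta$, where $\nabla F_S(\delta)=\zeta+P_Nb$. This gives
\begin{equation}\label{apriori}
\|\hth\|\le C\{\|z\|+\min(\|\eta\|,\|\delta\|)\}.
\end{equation}
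In particular $\|\hth\|\le Cc_0$, so $\hth$ is interior and $\nabla F_S(\hth)=0$. With $e=\hth-z$, Taylor's formula yields
\begin{equation}\label{taylor}
\Sigma e=-\eta-Q\hth-R,\qquad \|R\|\le KW\|\hth\|^2 .
\end{equation}

\subsection{Sufficiency}
In (a), (b) and (d) we have $\Pr(\mathcal E_0\cap\mathcal E_S)\to1$ and $W=O_p(1)$. By (\ref{zeta}) and the Lindeberg theorem, $\sqrt nV^{-1/2}z\to N(0,I)$.

Put $\beta=\sqrt{n\mu}\ge1$, so that $\sqrt n\|\delta\|=O_p(\beta)$. Apply Lemma~\ref{l:trunc} with envelope $\beta h$ to $H$ and to $\beta(g-b)/(K\|\delta\|)$. It shows that
\begin{equation}\label{small}
\sqrt n\,\eta=o_p(1)\quad\text{and}\quad Q=o_p(1)
\end{equation}
whenever $\mu D_{\tau+\beta/n}=o_p(1)$. By Lemma~\ref{l:anti}, it suffices that $\mu\Lambda(\tau+\beta/n)\to0$. For $\tau=\sqrt\mu$, this quantity is at most $2\sqrt\mu$. For $\tau=0$, it equals
\[
\frac{\sqrt{m+n}}m+\Big(\frac1{\sqrt m}+\frac{\sqrt m}n\Big)\log\Big(1+\frac n{\sqrt{m+n}}\Big),
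\]
which tends to zero if $n^{1/2}\ll m\ll n^2$. In these cases (\ref{apriori})--(\ref{small}) give $\sqrt n\,e=o_p(1)$, and the normal limit follows.

For coverage we use only $\sqrt n\,\eta=o_p(1)$. This also holds if $m\ge n^{3/2}$, because $\|\eta\|\le K\|\delta\|(W+1)$. By passing to subsequences, it holds whenever $m\gg n^{1/2}$. Then $\hth=O_p(n^{-1/2})$ by (\ref{apriori}), and
\[
\hat\Sigma\hth=-\nabla F_S(0)+O(W\|\hth\|^2)=\Sigma z+o_p(n^{-1/2}).
\]
Fix $\varepsilon>0$ and keep in $\hat\Omega$ only the draws with $q_i\ge\varepsilon$. Their weights are bounded. The law of large numbers, $\hth-\delta=o_p(1)$ and Lemma~\ref{l:pilot} give
\[
\hat\Omega\ge P_N(bb^\top\one\{q\ge\varepsilon\}/q)-o_p(1)I\ge\Sigma V\Sigma-\{C\varepsilon+o_p(1)\}I .
\]
As $\varepsilon$ is arbitrary, $\hth^\top\mse^{-1}\hth\le nz^\top V^{-1}z+o_p(1)$. The right side converges in distribution to $\chi_d^2$. This proves (a), (b) and (d).

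\subsection{Necessity}
\emph{Small pilots.} Suppose that $\sqrt n/m$ is bounded away from zero along a subsequence. Put $\rho=m^{-1/2}$. On $[-1,1]$, take the two losses $(\theta-\rho^2\pm1)^2/2$, indexed by $J$, and two copies of $(\theta+\rho)_+^3/3$. This dataset is in $\mathcal U$, with $\hth_N=0$, $\Sigma\to1/2$ and $V\to1$. By Lemma~\ref{l:pilot}, $\delta/\rho\to N(0,2)$.

On $J$ we have $q_i\to2$ in probability. Hence $P_S\one_J\to1/2$, and $Z_n=-2\sqrt n\,\Delta(g\one_J)$ is asymptotically standard normal conditionally on the pilot. With $Y=P_S\one_{J^c}$,
\[
\nabla F_S(\theta)=\theta P_S\one_J-\frac{Z_n}{2\sqrt n}-\frac{\rho^2}2+Y(\theta+\rho)_+^2 .
\]
If $\delta\le-\rho$, the cubic losses have probability zero. Then $Y=0$ and $\sqrt n\,\hth=\{1+o_p(1)\}(Z_n+\sqrt n/m)$.

If $\delta>-\rho$, the cubic losses have $q_i\asymp(\delta+\rho)^2$. So $1/q_i=O_p(m)$ on this event, and $Y=1/2+O_p(\sqrt{m/n})$. It follows that $\sqrt n\,\nabla F_S(0)=-Z_n/2+o_p(1)$. Lemma~\ref{l:loc} gives $\hth=O_p(n^{-1/2})$, and the last display gives $\sqrt n\,\hth=Z_n+o_p(1)$. The cubic losses contribute $O_p(\rho^4m)=o_p(1)$ to $\hat\Omega$.

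In both cases $\hat\Sigma\to1/2$ and $\hat\Omega\to1/4$, so $n\,\mse\to1$ in probability. The first case has a positive limiting probability, and in it the mean is shifted by an amount bounded away from zero. Therefore the normal limit fails, and the upper limit of the coverage along the subsequence is below $1-\alpha$.

\emph{Large pilots.} Suppose that $m\ge n^2/A$ along a subsequence, and take $U_0$, for which $V=1/4$. With probability at least some $c_A>0$, the pilot mean satisfies $|\delta|\le m^{-1/2}\le\sqrt A/n$ and no zero is drawn in Step 3. Given such a pilot and the absence of zeros, the terms $x_{I_j}/q_{I_j}$ are independent, bounded and centered, and $q_{I_j}\to2$. Hence $\sqrt n\,\hth=\sqrt nP_Sx/P_S1$ converges conditionally to $Z\sim N(0,1)$. It follows that
\[
\liminf\Pr(\sqrt nV^{-1/2}|\hth|>2y)\ge c_A\Pr(|Z|>y),
\]
which exceeds $\Pr(|Z|>2y)$ for large $y$. This proves (c). \qed

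\section{Proving Theorem \ref{th:mse}}

\subsection{The upper bound}
Fix a pilot in $\mathcal E_0$ and keep the notation of Appendix~\ref{basic}. Let $r=r(h)$ be as in Lemma~\ref{l:trunc}, and put $T=\|z\|+\|\delta\|$ and $\ell(y)=\min(y,y^2)$. We separate the cross terms whose expectations can be computed directly:
\[
L=-\Sigma^{-1}(\eta+Qz)z^\top,\qquad \Gamma=\hth\hth^\top-zz^\top-L-L^\top .
\]
We claim that on $\mathcal E_S$,
\begin{equation}\label{point}
\|\Gamma\|\le C\big\{\|\eta\|\min(\|\eta\|,T)+\|z\|^2\ell(\|Q\|)+W\|z\|^3\big\}.
\end{equation}
If $\|\eta\|\ge\|z\|$, then (\ref{apriori}) bounds $\|\hth\|^2+\|z\|^2+\|\eta\|\|z\|$ by a multiple of the first term. The claim follows because $\|Q\|\le1+\ell(\|Q\|)$.

If $\|\eta\|<\|z\|$, then $\|\hth\|+\|e\|\le C\|z\|$. Combining this with (\ref{taylor}) gives
\[
\|e\|^2\le C\big\{\|\eta\|^2+\|z\|^2\min(1,\|Q\|^2)+W\|z\|^3\big\}.
\]
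Moreover $\Gamma=ee^\top+L_1+L_1^\top$, where $L_1=-\Sigma^{-1}(Qe+R)z^\top$. We have $\|R\|\|z\|\le CW\|z\|^3$. Treating $\|Q\|\le1$ and $\|Q\|>1$ separately, we also have $\|Q\|\|e\|\|z\|\le\|e\|^2+C\|z\|^2\ell(\|Q\|)$. This proves (\ref{point}).

For vectors or matrices $u,v$ and any $s\ge0$, considering which of $\|u\|$ and $\|v\|$ is larger shows that
\[
\|u+v\|\min(\|u+v\|,s)\le4\|u\|^2+2s\|v\|.
\]
Apply this to the decompositions that Lemma~\ref{l:trunc}, with envelope $h$, provides for $\eta/(K\|\delta\|)$ and $Q$. Since $\|z\|\le Cn^{-1/2}(1+n\|\zeta\|^2)$, we obtain
\[
\E_*\{\|\eta\|\min(\|\eta\|,T)\}\le C(\|\delta\|^2+1/n)r,\qquad \E_*\{\|z\|^2\ell(\|Q\|)\}\le Cr/n .
\]
Conditioning each term of $W$ on its own draw and using (\ref{zeta}) gives $\E_*(W\|z\|^3)\le Cn^{-3/2}$. Off $\mathcal E_S$ we have $\|\Gamma\|\le C(1+W)$. The same conditioning and Lemma~\ref{l:curv} give $\E_*\{(1+W)\one_{\mathcal E_S^c}\}\le Ce^{-c\sqrt n}$. Hence
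\[
\E_*\|\Gamma\|\le C\{(\|\delta\|^2+1/n)r+n^{-3/2}\}.
\]

We turn to $L$. Both $\eta-\E_*\eta$ and $Q-\E_*Q$ are sums of independent centered terms. The expected norms of these terms add up to at most $C\|\delta\|$ and $C$, respectively. In a product of two or three centered sums, only products of terms with the same index have nonzero mean. As $\|\xi_j\|\le C/n$,
\[
\|\E_*\eta z^\top\|\le C\|\delta\|/n,\qquad
\|\E_*Qzz^\top\|\le\|\E_*Q\|\,\E_*\|z\|^2+Cn^{-2}\le C(r/n+n^{-2}).
\]
Now use (\ref{zeta}), $\|\delta\|\le C\omega$ and $nr\le CD_{\tau+1/n}$. We get
\[
\|n\E_*\hth\hth^\top-V\|\le C\big\{\omega+\tau+n^{-1/2}+\mu(1+m\omega^2)D_{\tau+1/n}\big\}.
\]
By (\ref{hoef}) and Lemma~\ref{l:anti}, the expectation of the right side on $\mathcal E_0$ is at most $C(\sqrt\mu+\Psi)$. The event $\mathcal E_0^c$ contributes at most $Cne^{-cm}$, which is at most $C/n$ when $m\ge C\log n$. Part (a) follows from (\ref{elem}). Assumption D was used only through Lemma~\ref{l:curv}.

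\subsection{The lower bound}
On $U_t$ we have $\hat\Sigma_0=1$, and $\hth_0$ is the pilot mean $\bar x$. The variable $m(\bar x+1)$ is binomial with parameters $2m$ and $(1+t)/2$. For $t\le8/\sqrt m$ and integers $0\le k\le\sqrt m$, Stirling's formula gives
\begin{equation}\label{local}
\Pr(\bar x=k/m)\ge\binom{2m}{m+k}4^{-m}(1-t^2)^m\ge c/\sqrt m .
\end{equation}
We use the notation of Lemma~\ref{l:three} and put $\sigma=\tau+1/n$. If $|\bar x|\le1/2$, then $1/4\le P_Nw\le5/2$, so
\[
q_\pm\ge1/5,\qquad (|\bar x|+\tau)/5\le\bar aq_0\le3(|\bar x|+\tau).
\]
The opposite event has probability at most $2e^{-cm}$, and $\mathcal R\ge-1$ always. Lemma~\ref{l:three}(a) therefore gives
\[
n\,\MSE-V\ge c\,\E\big(G\,\one\{0\le\bar x\le m^{-1/2}\}\big)-C\mu .
\]

If $\tau>m^{-1/2}$, take $t=0$. The event in the display has probability at least $c$ by (\ref{local}). On it, $G\ge c(\tau^2+1/n)/\sigma\ge c(\tau+\mu/\sigma)\ge c\Psi$.

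If $\tau\le m^{-1/2}$, take a rational $t\in[7/\sqrt m,8/\sqrt m]$. On the same event the numerator of $G$ is at least $\mu$. By (\ref{local}), the expectation is at least
\[
\frac{c\mu}{\sqrt m}\sum_{0\le k\le\sqrt m}\frac1{k/m+\sigma}
\ge\frac{c\mu}{\sqrt m}\max\Big\{\frac1\sigma,\ m\log\Big(1+\frac1{\sigma\sqrt m}\Big)\Big\}\ge c\mu\Lambda(\sigma).
\]
Here $\mu\Lambda(\sigma)\ge\sqrt\mu/3\ge\tau/3$ by (\ref{elem}), so the bound is again at least $c\Psi$.

Since $\Psi\ge\sqrt\mu/2$, the term $C\mu$ is absorbed for large $n$ and $m$. \qed

\section{Proving Theorem \ref{th:minimax} and Proposition \ref{prop}}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
The upper bound follows from Theorem~\ref{th:mse}(a) and (\ref{elem}). For the lower bound, choose a constant $A\ge1$ such that the bound in Lemma~\ref{l:three}(b) is at least $1$ when $t\ge A/\sqrt n$. For $A/\sqrt n\le t\le t_1$, \emph{every} design then satisfies
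\begin{equation}\label{all}
\mathcal R\ge c\min(G,1)-C/n .
\end{equation}
Take a rational $t\in[A\sqrt\mu,2A\sqrt\mu]$. For large $n$ and $m$ we have $4t\le t_1$.

Suppose $m\ge n$. Then $t^2\le8A^2/n$, so $q_0^2\le C\{(t-\bar aq_0)^2+1/n\}$. Hence
\[
G\ge c(q_0^2+1/n)/(q_0+1/n)\ge c/\sqrt n
\]
for every design, and (\ref{all}) gives the result.

Suppose $m<n$. We use Le Cam's two-point argument with $U_t$ and $U_{4t}$, and mark quantities for $U_{4t}$ with a prime. Fix the pilot values, and with them $w$. We may assume that $w$ does not vanish on all of $\{-1,0,1\}$. Put $y=\bar aq_0=w(0)\bar a/P_Nw$. The proportions in the two datasets, and their values of $\bar a$, differ by factors $1+O(t)$. So $y'\le3y/2$ for large $m$. If $y\ge2t$, then $G\ge(y/2)^2/(2y+1/n)\ge ct$. Otherwise $y'\le3t$, and $G'\ge t^2/(6t+1/n)\ge ct$.

Let $\mathbb P$ and $\mathbb P'$ be the two laws of the pilot values. By (\ref{all}), the two values of $n\,\MSE-V$ add up to at least $ct\sum\min(\mathbb P,\mathbb P')-C/n$. By the Cauchy--Schwarz inequality and $t^2\le8A^2/m$,
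\[
2\sum\min(\mathbb P,\mathbb P')\ge\Big(\sum\sqrt{\mathbb P\mathbb P'}\Big)^2
=\Big\{\frac{\sqrt{(1+t)(1+4t)}+\sqrt{(1-t)(1-4t)}}2\Big\}^{4m}\ge(1-Ct^2)^{4m}\ge c .
\]
One of the two values is therefore at least $c\sqrt\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $k$ be the number of losses $\theta$ in the pilot minus the number of losses $-\theta$. It has the law of $m\bar x$ under $U_0$. By (\ref{local}), the event $0\le k\le\min(\sqrt m,m/n)$ has probability at least $c\{m^{-1/2}+\min(1,\sqrt m/n)\}$. Except with probability $e^{-cm}$, the pilot also contains at least $m/4$ quadratic losses. On both events $|\hth_0|\le4/n$, so a draw in Step 3 is quadratic with probability at most $4/n$. With conditional probability at least $c$, no draw is quadratic and the two linear losses, which have equal weights, are drawn unequally often. Then $F_S$ is linear and nonconstant, so $|\hth_n|=1$, while $\hth_N=0$.
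\end{proof}

\section{Lemmas}
Lemmas~\ref{l:loc}--\ref{l:trunc} use the notation of Appendix~\ref{basic} and Assumptions A--C.

\begin{lemma}\label{l:loc}
Let $\Phi$ be convex and twice differentiable on $\Theta$, with minimizer $\theta_\Phi$. Suppose that $\nabla^2\Phi\ge c_1I$ on $\{\|\theta\|\le r_1\}\subset\Theta$. Then $\|\theta_\Phi-\theta\|\le C\|\nabla\Phi(\theta)\|$ whenever $\|\theta\|\le r_1/2$, where $C$ depends on $c_1,r_1,K$.
\end{lemma}
\begin{proof}
Along the segment from $\theta$ to $\theta_\Phi$, the directional derivative starts at no less than $-\|\nabla\Phi(\theta)\|$ and ends at no more than zero. It increases by at least $c_1\min(\|\theta_\Phi-\theta\|,r_1/2)$. Since $\|\theta_\Phi-\theta\|\le K$, the claim follows.
\end{proof}

\begin{lemma}\label{l:pilot}
On $\mathcal E_0$ we have $\|\delta\|+\|\hat\Sigma_0-\Sigma\|\le C\omega$, $\|\delta+\Sigma^{-1}\bar g\|\le C\omega^2$, $q_i\asymp\|b_i\|+\tau$, and
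\[
\|P_N(bb^\top/q)-\Sigma V\Sigma\|\le C(\omega+\tau).
\]
\end{lemma}
\begin{proof}
The pilot risk has Hessian at least $I/(2K)$ on a fixed ball about zero, so Lemma~\ref{l:loc} gives $\|\delta\|\le C\omega$. Thus $\delta$ is interior, $\hat\Sigma_0=\bar H+O(\|\delta\|)$ and $0=\bar g+\bar H\delta+O(\|\delta\|^2)$. This proves the first two claims. Next, $P_N\|g\|\ge P_N\|g\|^2/K\ge K^{-2}$, so $P_Nw\asymp1$ for small $c_0$. This proves the third. Finally,
\[
P_Nw=P_Na+O(\omega+\tau),\qquad b_ib_i^\top/w_i=b_ib_i^\top/\|\Sigma^{-1}b_i\|+O(\omega+\tau).
\]
The map $v\mapsto vv^\top/\|\Sigma^{-1}v\|$ is $C$-Lipschitz, being homogeneous of degree one with bounded derivative on the unit sphere. So $b_i$ may be replaced by $g_i$ at a cost $O(\omega)$.
\end{proof}

\begin{lemma}\label{l:anti}
For $m\ge2$ and $\sigma>0$, we have $\E\{(1+m\omega^2)D_\sigma\one_{\mathcal E_0}\}\le C\Lambda(\sigma)$.
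\end{lemma}
\begin{proof}
Fix $i$ and put $\lambda=\|H_i\|$. Then
\begin{equation}\label{layer}
\frac{h_i^2}{\|b_i\|+\sigma h_i}\le\frac{2\|\delta\|}\sigma+\frac{2\lambda^2}{\|b_i\|+\sigma\lambda}
=\frac{2\|\delta\|}\sigma+2\lambda\int_0^\infty\frac{\one\{\|b_i\|\le\lambda y\}}{(y+\sigma)^2}\,dy .
\end{equation}
By (\ref{hoef}), the first term contributes at most $C/(\sigma\sqrt m)$. For the second, assume $\lambda>0$ and take a unit vector $v$ with $H_iv=\lambda v$. On $\mathcal E_0$, Lemma~\ref{l:pilot} gives
\[
v^\top b_i=v^\top g_i-\lambda v^\top\Sigma^{-1}\bar g+O(\omega^2).
\]
For $k=0,1,\dots$, consider the event $\mathcal E_0\cap\{\|b_i\|\le\lambda y,\ k\le\sqrt m\,\omega<k+1\}$. It forces $v^\top\Sigma^{-1}\bar g$ into a fixed interval of length $2y+C(k+1)^2/(\lambda m)$.

Split the pilot into two halves, of sizes differing by at most one. On this event, the contribution of one half to $(\bar g,\bar H-\Sigma)$ has norm at least $k/(2\sqrt m)$, in the norm defining $\omega$. For either half this has probability at most $Ce^{-ck^2}$. Condition on that half and apply the Berry--Esseen theorem to the other, whose summands $v^\top\Sigma^{-1}g$ are bounded and have variance at least $K^{-3}$. The event therefore has probability at most
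\[
Ce^{-ck^2}\big\{\sqrt m\,y+(k+1)^2/(\lambda\sqrt m)+1/\sqrt m\big\}.
\]
Multiply by $1+(k+1)^2$ and sum over $k$. Since $\lambda\le K$ and $\E(1+m\omega^2)\le C$, we obtain
\[
\E\big[(1+m\omega^2)\one_{\mathcal E_0}\one\{\|b_i\|\le\lambda y\}\big]\le C\big\{\min(1,\sqrt m\,y)+1/(\lambda\sqrt m)\big\}.
\]
Insert this in (\ref{layer}), use
\[
\int_0^\infty\frac{\min(1,\sqrt m\,y)}{(y+\sigma)^2}\,dy=\sqrt m\log\Big(1+\frac1{\sigma\sqrt m}\Big),
\]
and average over $i$.
\end{proof}

\begin{lemma}\label{l:curv}
Suppose that Assumption D holds or that $\tau\ge n^{-1/2}$. There are constants $c_1>0$ and $0<r_1\le1/K$, not depending on $c_0$ once it is small, such that the event
\[
\mathcal E_S=\{\|\zeta\|\le c_0\}\cap\{\nabla^2F_S(\theta)\ge c_1I\text{ for all }\|\theta\|\le r_1\}
\]
satisfies $\Pr_*(\mathcal E_S^c\mid I_j)\le Ce^{-c\sqrt n}$ for every pilot in $\mathcal E_0$ and every $j$.
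\end{lemma}
\begin{proof}
Hoeffding's inequality handles $\zeta$. Under Assumption D, let $J=\{i:q_i\ge c_2\}$. Off $J$ we have $\|g_i\|\le C(c_2+c_0)$, so $P_N(H\one_J)\ge I/(2K^2)$ for small $c_2$ and $c_0$. By Hoeffding's inequality, $P_S(H\one_J)\ge I/(4K^2)$ except with probability $Ce^{-cn}$. Since all losses are convex, $\nabla^2F_S(\theta)\ge P_S(H\one_J)-K\|\theta\|I/c_2$, which gives the curvature bound.

If instead $\tau\ge n^{-1/2}$, the entries of $H/q$ and $1/q$ have size and variance at most $C\sqrt n$. Bernstein's inequality gives $\|Q\|\le1/(2K)$ and $W\le2$ except with probability $Ce^{-c\sqrt n}$. Now use $\nabla^2F_S(\theta)\ge\Sigma+Q-KW\|\theta\|I$.

In each case, one draw changes the averages concerned by at most $Cn^{-1/2}$. So the bounds remain valid given $I_j$.
\end{proof}

\begin{lemma}\label{l:trunc}
Fix a pilot in $\mathcal E_0$. Let $\varphi_i$ be vectors or matrices with $\|\varphi_i\|\le u_i$, and put $r(u)=P_N\min\{u,u^2/(nq)\}$. Then $\|\E_*\Delta\varphi\|\le r(u)$, and $\Delta\varphi=\Delta'+\Delta''$ with
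\[
\E_*\big\{(1+n\|\zeta\|^2)(\|\Delta'\|^2+\|\Delta''\|)\big\}\le Cr(u).
\]
Moreover, $r(\beta h)\le C\beta^2n^{-1}D_{\tau+\beta/n}$ for every $\beta>0$.
\end{lemma}
\begin{proof}
The first claim holds because $\E_*\Delta\varphi=-P_N(\varphi\one\{q=0\})$. Let $J=\{i:u_i>nq_i\}$, $\Delta'=\Delta(\varphi\one_{J^c})$ and $\Delta''=\Delta(\varphi\one_J)$. We have $\|\Delta''\|\le P_S(u\one_J)+P_N(u\one_J)$ and $P_N(u\one_J)\le r(u)$. Conditioning each term on its own draw and using (\ref{zeta}) proves the bound for $\Delta''$.

An entry of $\Delta'$ is a sum $\sum_j\nu_j$ of independent centered terms with $n\E_*\nu_1^2\le r(u)$. Writing $\sum_j\xi_j$ for one entry of $\zeta$,
\[
\E_*\Big\{\Big(\sum_j\xi_j\Big)^2\Big(\sum_j\nu_j\Big)^2\Big\}
=n\E_*\xi_1^2\nu_1^2+n(n-1)\{\E_*\xi_1^2\,\E_*\nu_1^2+2(\E_*\xi_1\nu_1)^2\}\le Cr(u)/n .
\]
This proves the bound for $\Delta'$. For the last claim, use $\min\{u,u^2/(nq)\}\le2u^2/(u+nq)$ and $\beta h+nq\ge cn\{\|b\|+(\tau+\beta/n)h\}$, which holds because $h\le2K$.
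\end{proof}

For the last lemma, consider $U_t$ with a fixed design in which $q_i$ equals $q_-,q_0,q_+\ge0$ at $x_i=-1,0,1$, and $P_Nq=1$. Here $a_i=|x_i-t|$ and $\bar a:=P_Na=(1+t)^2(1-t)/2$. Hence $V=\bar a^2\in[1/4,1/4+t]$. All three proportions are at least $1/5$. Put
\[
\mathcal R=n\E(\hth_n-t)^2-V,\qquad G=\frac{(t-\bar aq_0)^2+1/n}{q_0+1/n}.
\]

\begin{lemma}\label{l:three}
There are absolute constants $M_1,t_1,c,C>0$ such that the following hold for $n\ge C$ and $t\le t_1$.
\begin{enumerate}
\item[(a)] If $\min(q_-,q_+)\ge M_1/n$, then $\mathcal R\ge cG-C/n$.
\item[(b)] Otherwise, $\mathcal R\ge cnt^2-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\hth_n-t=X/Y$, where $X=P_S(x-t)$ and $Y=P_S1$. For $y>0$,
\begin{equation}\label{chi}
y^{-2}=3-2y+\chi(y),\qquad \chi(y)=(y-1)^2(1+2y)/y^2\ge\min\{(y-1)^2,1\}.
\end{equation}
We choose a large constant $M\ge8$ first, and $M_1\ge M$ afterwards.

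\emph{Case 1: $q_-,q_0,q_+\ge M/n$.} Here $\E X=0$ and $\E Y=1$. Put $v_X=n\E X^2=P_N(a^2/q)$ and $v_Y=n\operatorname{Var}Y=P_N(1/q)-1$. Direct calculation gives
\[
v_X-V=P_N\{(a-\bar aq)^2/q\},\qquad n\E X^2Y\le v_X+n^{-1}P_N(a^2/q^2).
\]
Since $a^2/q^2\le2(a-\bar aq)^2/q^2+2V$ and $nq\ge8$, it follows that
\[
n\E X^2(3-2Y)-V\ge\frac{v_X-V}2-\frac{4V}n\ge\frac{(t-\bar aq_0)^2}{10q_0}-\frac Cn .
\]
Each of the three values is drawn with probability at least $M/(5n)$. So the standardized summands of $X$, and of $Y$ if $v_Y>0$, are bounded by $\sqrt{5n/M}$. The Berry--Esseen errors are then at most $C/\sqrt M$. For large $M$, each of the events $|X|\ge\frac14\sqrt{v_X/n}$ and $|Y-1|\ge\frac14\sqrt{v_Y/n}$ has probability at least $3/4$. As $v_X\ge1/4$ and $v_Y\le n$,
\[
n\E X^2\chi(Y)\ge cv_Y/n\ge c/(nq_0)-C/n .
\]
Adding the last two displays proves (a) in this case.

\emph{Case 2: $q_0<M/n$ and $q_\pm\ge M_1/n$.} Let $N_0$ be the number of zeros drawn, and put $Y_0=N_0/(nq_0)$ and $\kappa=e^{-M}$. Then
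\[
\E Y_0\le1/2,\qquad \Pr(N_0=0)\ge\kappa,\qquad \Pr(N_0>\sqrt n)\le M/\sqrt n .
\]
Given $N_0=k\le\sqrt n$, the number of draws equal to $1$ is binomial with variance
\[
s^2=(n-k)p_+p_-q_+q_-/(1-p_0q_0)^2\asymp n\min(q_-,q_+).
\]
Let $Z$ be its standardized version, so that $\E Z^4\le3+s^{-2}\le4$. Then $X=\bar X+\beta_XZ$ and $Y=\bar Y+\beta_YZ$, where $\bar X$ and $\bar Y$ are the conditional means and
\[
\beta_X=\frac sn\Big(\frac{1-t}{q_+}+\frac{1+t}{q_-}\Big),\qquad
\beta_Y=\frac sn\Big(\frac1{q_+}-\frac1{q_-}\Big),\qquad
\bar Y=Y_0+\frac{(1-k/n)(1-p_0)}{1-p_0q_0}.
\]
Thus $|\beta_Y|\le C/\sqrt{M_1}$ and $\bar Y\ge1/4$. The arithmetic--geometric mean inequality gives $n\beta_X^2\ge(1-k/n)(1-t^2)^3/4$. For $k=0$ we have $\bar X/\bar Y=tp_0/(1-p_0)$. By convexity, $Y^{-2}\ge\bar Y^{-2}(1-2\beta_YZ/\bar Y)$, and so
\[
\E(X^2/Y^2\mid N_0=k)\ge(1-C/\sqrt{M_1})(\bar X^2+\beta_X^2)/\bar Y^2 .
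\]
Given $\varepsilon>0$, take $M_1$ and $n$ large and $t_1$ small. Averaging over $k$ yields
\[
n\E(X^2/Y^2)\ge(1-\varepsilon)\Big\{\tfrac14\E(\tfrac12+Y_0)^{-2}+\kappa nt^2\Big\}-\varepsilon .
\]
By (\ref{chi}) and $\chi(1/2)=2$, we have $\E(\frac12+Y_0)^{-2}\ge1+2\kappa$. Take $\varepsilon$ and $t_1$ small compared with $\kappa$. Since $V\le1/4+t$, we get $\mathcal R\ge c(1+nt^2)$. For large $n$ we also have $G\le2(1+nt^2)$, which completes (a).

\emph{Case 3: $\min(q_-,q_+)<M_1/n$.} If $q_+<M_1/n$, then with probability at least $e^{-2M_1}$ no $1$ is drawn, and then $\hth_n\le0$. Otherwise $q_-<M_1/n\le q_+$, and with probability at least $e^{-2M_1}$ no $-1$ is drawn. Given this event, $Y_+=P_S\one\{x=1\}$ has mean at least $1/4$ and variance at most $1/M_1$, while $Y_0=P_S\one\{x=0\}$ has mean at most $1$. Take $M_1\ge256$ and $t_1\le1/34$. By the Chebyshev and Markov inequalities, $Y_+\ge1/8$ and $Y_0\le2$ hold together with conditional probability at least $1/4$. Then $\hth_n=Y_+/(Y_++Y_0)\ge1/17\ge2t$. In both situations $|\hth_n-t|\ge t$ with probability at least $c$, which proves (b).
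\end{proof}

\end{document}
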